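# The Overfitted Penalized Profile Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized profile sampler of Cheng and Kosorok uses a Sobolev penalty to keep the nuisance function from overfitting. We determine what the sampler reports when the penalty is too weak to do so. In partly linear logistic and probit models with a penalty of order $k\ge2$, the smoothing parameter has two critical sizes, $n^{-k}$ and $n^{-k-1}(\log n)^{2-k}$. Above the first, the sampler is consistent. Between the two, the fit reproduces almost all responses, yet the posterior concentrates at a finite point that does not depend on the smoothing parameter. For a scalar logistic coefficient, this point is between two and four times the true value, whatever the design density and the nuisance function. At the second critical size the posterior has a Poisson limit. Below it, the posterior returns to the prior, while the penalized estimator diverges in a random direction. For a binary covariate the rescaled estimator follows a generalized arcsine law.

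## 1. Introduction

Consider a semiparametric model with likelihood $lik_n(\theta,\eta)$, where $\theta\in\mathbb R^d$ is of interest and $\eta$ is a nuisance function on $[0,1]$. Let $\mathcal H_k$ be the Sobolev class on which $J^2(\eta)=\int_0^1(\eta^{(k)})^2$ is finite. The penalized profile likelihood $pl_{\lambda_n}$ is given by
$$
Q_n(\theta)\equiv-\log pl_{\lambda_n}(\theta)=\inf_{\eta\in\mathcal H_k}\big\{-\log lik_n(\theta,\eta)+n\lambda_n^2J^2(\eta)\big\}.\tag{1}
$$
The penalized profile sampler of Cheng and Kosorok [2], which extends the profile sampler of [9], draws from the distribution $\tilde P_n$ with density proportional to $\rho(\theta)pl_{\lambda_n}(\theta)$, where $\rho$ is a prior. We write $\hat\theta_{\lambda_n}$ for a maximizer of $pl_{\lambda_n}$ over $\mathbb R^d$.

The theory in [2], like that of Mammen and van de Geer [11], assumes
$$
n^{-k/(2k+1)}\lesssim\lambda_n\ll n^{-1/4}.\tag{2}
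$$
In this range the error bounds of [2] improve as $\lambda_n$ decreases. Related second order bounds for fully Bayesian procedures are given in [15]. Cheng and Shang [3] treat a wider range for the estimator, but their conditions still require $\lambda_n\gg n^{-k/2}$ in the present notation. At the other extreme, both examples of [2] have binary responses, and with $\lambda_n=0$ their profile likelihood is identically one.

This paper asks how the sampler passes from one extreme to the other. One might expect the posterior to flatten, or the estimator to diverge, as soon as the spline can separate the responses. Neither happens at that point. Put
$$
\lambda_n^*=n^{-k-1}(\log n)^{2-k}.
$$
For both examples, every $k\ge2$ and $\lambda_n\to0$, we reach the following conclusions.

1. *Consistency.* If $\lambda_n\gg n^{-k}$, the posterior concentrates at the true value $\theta_0$.
2. *A second plateau.* If $\lambda_n^*\ll\lambda_n\ll n^{-k}$, it concentrates at a point $\theta^*$ that is the same throughout the range. In scalar logistic regression with $\theta_0\ne0$, we have $2<\theta^*/\theta_0<4$.
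3. *Poisson limit.* If $\lambda_n/\lambda_n^*$ has a finite positive limit, the posterior converges to a random distribution.
4. *Return to the prior.* If $\lambda_n\ll\lambda_n^*$, the posterior converges to the prior, and $\hat\theta_{\lambda_n}$ has a random limit after logarithmic rescaling.

The reason for the plateau is that an overfitted spline separates the responses at negligible cost except near ties in the smoothed covariate. The sampler therefore performs a matched pairs analysis, with a loss function that we compute.

Several earlier results are related. In matched pairs with one free intercept per pair, maximum likelihood doubles the log odds ratio [1]. Logistic coefficients are also inflated when the dimension is proportional to $n$ and the data are not separable [13]. Honoré and Powell [6] deliberately use close pairs to estimate partly linear logit models. Overfitting with a finite, nonzero cost in prediction risk is called tempered in [10], and Joshi, Vardi and Srebro [7] identify close pairs of design points as the source of large spikes in univariate interpolants. To our knowledge, limits for the parametric component in (1) have not been obtained in the interpolating range.

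Section 2 introduces the examples, and section 3 gives the assumptions and the limiting objects. Section 4 describes the limit of the penalized profile likelihood. The main results are in section 5 and are applied to the examples in section 6. Section 7 lists open questions. All proofs are in section 8.

## 2. Examples

We observe $n$ independent copies of $(Y,X,Z)$, where $Y\in\{-1,1\}$, $Z\in[0,1]$, and $X=(W,O)$ consists of a covariate $W\in\mathbb R^d$ and an offset $O\in\mathbb R$. With $a_\theta(X)=O+\theta^TW$, the model is
$$
P(Y=y\mid X,Z)=F\big(y\{a_{\theta_0}(X)+\eta_0(Z)\}\big).\tag{3}
$$
Observations with $Y=1$ are called cases and the others controls.

### 2.1. Partly Linear Normal Model with Current Status Data

A latent response equals $\theta^TU+h(V)+e$, where $e$ is standard normal and independent of $(C,U,V)$. We see $(C,U,V)$ and the indicator $\Delta$ that the response is at most $C$. This is (3) with $F=\Phi$, $Y=2\Delta-1$, $W=-U$, $O=C$, $Z=V$ and $\eta=-h$. We profile over all of $\mathcal H_k$, without the centering and the known uniform bound that [2] imposes in this example.

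### 2.2. Semiparametric Logistic Regression

Here $F(u)=e^u/(1+e^u)$ and $O=0$, so the components of $\theta$ are log odds ratios.

## 3. Preliminaries

### 3.1. Main Assumptions

Throughout, $k\ge2$, the sequence $\lambda_n>0$ is nonrandom, and $F$ is one of the two links above.

- **A1.** $X$ is bounded. The pair $(X,Z)$ has a bounded density with respect to the product of a finite measure and Lebesgue measure. This density and $\eta_0$ are continuous in $z$.
- **A2.** $E\,\mathrm{Var}(W\mid Z)$ is positive definite.
- **A3.** The prior is carried by a compact convex set $\Theta$ with $\theta_0$ in its interior, and its density $\rho$ is continuous and positive on $\Theta$.

No derivatives of $\eta_0$ or of the least favorable direction are needed.

### 3.2. Notation

Let $\ell=-\log F$, which is positive, decreasing and strictly convex. Let $f$ be the density of $Z$, let $\pi_y(z)=P(Y=y\mid Z=z)$, and let $P_{z,y}$ be the law of $X$ given $Z=z$ and $Y=y$. For a case $x=(w,o)$ and a control $x'=(w',o')$, put
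$$
D=w-w',\qquad \xi_\theta=a_\theta(x)-a_\theta(x').
$$

With $t_i=nZ_i$ and $\epsilon=\epsilon_n=n^k\lambda_n$, a change of variable turns (1) into
$$
Q_n(\theta)=\inf_g\Big\{\sum_{i=1}^n\ell\big(Y_i\{a_\theta(X_i)+g(t_i)\}\big)+\epsilon^2\int_0^n(g^{(k)})^2\Big\}.\tag{4}
$$
When $\epsilon\to0$, the effective sample size will be
$$
N_n=n\epsilon\log^{k-2}(1/\epsilon).
$$
In that case $N_n\to\nu\in[0,\infty]$ if and only if $\lambda_n/\lambda_n^*\to\nu$.

### 3.3. The Limiting Matched Pairs

The cost of a case and a control at effective distance $s$, and its integral over $s$, are
$$
\phi(\xi,s)=\min_{r\ge0}\Big\{2\ell\Big(\frac{\xi+r}2\Big)+\frac{r^2}{s^2}\Big\},\qquad
\Psi(\xi)=\int_0^\infty\phi(\xi,s)\,ds.
$$
We set $\phi(\xi,\infty)=0$.

The effective distance depends on the neighbouring observations. For $\sigma=\pm1$ and a locally finite configuration $\omega=\{(v_j,y_j)\}$ of labelled points $v_j\ne0$, let $\Gamma(\sigma,\omega)$ be the infimum of $\int_{\mathbb R}(G^{(k)})^2$ subject to
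$$
G(0)=\dots=G^{(k-2)}(0)=0,\quad G^{(k-1)}(0)=\sigma(k-1)!,\quad y_jG(v_j)\ge0\ \text{ for all }j.\tag{5}
$$
Let $\Pi_z$ be the law of the Poisson configuration on $\mathbb R$ in which label $y$ has intensity $f(z)\pi_y(z)$. Put
$$
m_\sigma(z)=\frac{2^{k-2}}{(k-1)!\,(k-2)!}\,f(z)^k\,\pi_\sigma(z)^{\lceil k/2\rceil}\pi_{-\sigma}(z)^{\lfloor k/2\rfloor}.
$$
Define a measure on case–control pairs and a criterion by
$$
\Lambda(dx,dx')=\sum_{\sigma=\pm1}\int_0^1m_\sigma(z)\Big[\int\sqrt{\Gamma(\sigma,\omega)}\,\Pi_z(d\omega)\Big]P_{z,1}(dx)P_{z,-1}(dx')\,dz,
$$
$$
M(\theta)=\int\Psi(\xi_\theta)\,d\Lambda.
$$

**Lemma 1.** *The measure $\Lambda$ is finite. Under $\Lambda$, the support of $D$ is symmetric and spans $\mathbb R^d$. The function $\Psi$ is finite and strictly convex, with*
$$
\psi(\xi)\equiv-\Psi'(\xi)=4\int_0^\infty|\ell'(\xi/2+v^2)|^{1/2}\,dv.\tag{6}
$$
*The criterion $M$ is strictly convex and has a unique minimizer $\theta^*\in\mathbb R^d$.*

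For $0<\nu<\infty$, let $\{(s_j,x_j,x_j')\}$ be a Poisson process with intensity $\nu\,ds\otimes\Lambda$ on $s>0$, and put
$$
Q^\nu(\theta)=\sum_j\phi\big(\xi_\theta(x_j,x_j'),s_j\big).
$$
This convex function has mean $\nu M(\theta)$, so it is finite almost surely.

## 4. The Limit of the Penalized Profile Likelihood

The first theorem shows that consistency extends far below the range (2). It makes no claim about coverage.

**Theorem 1.** *If $\lambda_n\to0$ and $n^k\lambda_n\to\infty$, then $\hat\theta_{\lambda_n}\to\theta_0$ and $\tilde P_n(\|\theta-\theta_0\|>\gamma)\to0$ in probability for every $\gamma>0$.*

The second describes $Q_n$ once the spline interpolates.

**Theorem 2.** *Suppose that $n^k\lambda_n\to0$, and let $\mathcal K\subset\mathbb R^d$ be compact.*

*(i) $E\sup_{\mathcal K}Q_n=O(N_n)$.*

*(ii) If $\lambda_n/\lambda_n^*\to\infty$, then $\sup_{\mathcal K}|Q_n/N_n-M|\to0$ in probability.*

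*(iii) If $\lambda_n/\lambda_n^*\to\nu\in(0,\infty)$, then $Q_n$ converges weakly to $Q^\nu$ in $C(\mathcal K)$.*

**Remark 1.** A misclassified observation adds at least $\log2$ to $Q_n$. By (i), only $O_P(N_n)=o_P(n)$ observations are misclassified.

**Remark 2.** The information comes from groups of $k$ nearly tied design points with alternating labels. For $k\ge3$, a typical such group is nested, with each spacing much smaller than the next. The possible scales produce the logarithm in $N_n$. Only the innermost pair of a group pays a loss, which is why $\Psi$ does not depend on $k$.

## 5. Main Results and Implications

We begin with the sampler.

**Theorem 3.** *Suppose that $n^k\lambda_n\to0$ and $\lambda_n/\lambda_n^*\to\nu\in[0,\infty]$.*

*(i) If $\nu=\infty$, then $\hat\theta_{\lambda_n}\to\theta^*$ in probability. For every nonempty relatively open $B\subset\Theta$,*
$$
-N_n^{-1}\log\tilde P_n(B)\to\inf_BM-\min_\Theta M\quad\text{in probability}.
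$$
*In particular, $\tilde P_n$ concentrates at the minimizer of $M$ over $\Theta$, which is $\theta^*$ whenever $\theta^*\in\Theta$.*

*(ii) If $0<\nu<\infty$, the density of $\tilde P_n$ converges weakly in $C(\Theta)$ to $\rho e^{-Q^\nu}/\int_\Theta\rho e^{-Q^\nu}$.*

*(iii) If $\nu=0$, the expected total variation distance between $\tilde P_n$ and the prior is $O(N_n)=o(1)$.*

**Remark 3.** Part (i) holds along every sequence in its range. A diagonal argument therefore gives, for $\lambda_n=cn^{-k}$ and every $\gamma>0$,
$$
\lim_{c\downarrow0}\limsup_nP(\|\hat\theta_{\lambda_n}-\theta^*\|>\gamma)=0.
$$
Thus the order $n^{-k}$ in theorem 1 is sharp whenever $\theta^*\ne\theta_0$.

In case (iii) the profile likelihood is flat on compact sets, but its maximizer still has a limit law.

**Theorem 4.** *Suppose that $\lambda_n/\lambda_n^*\to0$, and define $\mu_n\to\infty$ by $\ell(\mu_n)/\mu_n^2=(\lambda_n/\lambda_n^*)^2$. Then*
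$$
\frac{\hat\theta_{\lambda_n}}{\mu_n}\ \leadsto\ \operatorname*{argmin}_{b\in\mathbb R^d}\sum_j\frac{(2-b^TD_j)_+^2}{s_j^2},\tag{7}
$$
*where the sum runs over a Poisson process with intensity $ds\otimes\Lambda$. The minimizer is almost surely unique.*

**Remark 4.** For a fixed separable sample, it is known that a vanishing penalty leads to a maximum margin solution [12]. Theorem 4 gives the sampling distribution of its linear part, however fast the penalty vanishes. The limit remains random because the few tightest groups dominate the penalty. Poisson limits of convex criteria arise for a similar reason in heavy-tailed autoregression [4].

## 6. Examples (Continued)

### 6.1. Partly Linear Normal Model with Current Status Data

Here $|\ell'|=\Phi'/\Phi$ in (6), and $\theta^*$ is the unique solution of
$$
\int(u-u')\,\psi\big(c-c'-\theta^T(u-u')\big)\,d\Lambda=0.
$$
The normalization in theorem 4 is $\mu_n\sim2\{\log(\lambda_n^*/\lambda_n)\}^{1/2}$.

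### 6.2. Semiparametric Logistic Regression

The odds within a matched pair do not involve $\eta_0$ in this model, and this lets us remove $\Gamma$ from the conclusions. We have $\mu_n\sim2\log(\lambda_n^*/\lambda_n)$ and
$$
\psi(\xi)=4\int_0^\infty\big(1+e^{\xi/2+v^2}\big)^{-1/2}dv.
$$
Define $\kappa(\xi)=\log\{\psi(-\xi)/\psi(\xi)\}$.

**Corollary 1.** *Let $d=1$. The function $\kappa$ is odd and satisfies $1/4<\kappa'<1/2$. If $\theta_0=0$, then $\theta^*=0$. Otherwise*
$$
2<\theta^*/\theta_0<4,
$$
*and for $\lambda_n^*\ll\lambda_n\ll n^{-k}$ the coverage of every equal-tailed credible interval of fixed level tends to zero. As $\theta_0\to0$, the ratio $\theta^*/\theta_0$ tends to the universal constant $1/\kappa'(0)$.*

Numerical integration gives $1/\kappa'(0)\approx2.91$.

**Corollary 2.** *Let $W\in\{0,1\}$.*

*(i) We have $\theta^*=\kappa^{-1}(\theta_0)$, regardless of $k$, $\eta_0$ and the design. The ratio $\theta^*/\theta_0$ tends to $4$ as $|\theta_0|\to\infty$.*

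*(ii) If $\lambda_n/\lambda_n^*\to0$, then, with $\mathsf C$ a standard Cauchy variable,*
$$
\frac{\hat\theta_{\lambda_n}}{4\log(\lambda_n^*/\lambda_n)}\ \leadsto\ \frac{e^{2\theta_0}-\mathsf C^2}{e^{2\theta_0}+\mathsf C^2}.
$$
*For $\theta_0\ne0$, the probability that $\hat\theta_{\lambda_n}$ has the wrong sign tends to $(2/\pi)\arctan e^{-|\theta_0|}$.*

**Remark 5.** By (i), $\kappa(\hat\theta_{\lambda_n})$ is consistent for $\theta_0$ on the whole plateau. The limit in (ii) belongs to Lamperti's family of generalized arcsine laws [8]. For $\theta_0=0$ it is the arcsine law on $[-1,1]$.

## 7. Future Work

Theorem 3(i) gives the location of the overfitted posterior and its exponential rate of concentration. We have not proved a normal approximation on the scale $N_n^{-1/2}$, nor identified the limit when $n^k\lambda_n$ tends to a positive constant. Our results also give no rate of approach to the plateau, and for $k\ge3$ the proof suggests that it is slow.

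The case $k=1$ needs a different analysis, because the analogue of $\Psi$ is infinite. It would also be interesting to know whether the plateau survives when $\eta$ is integrated against the Gaussian prior associated with the penalty.

## 8. Appendix

We first collect some tools. The letter $C$ denotes constants that may change from line to line. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one near zero. The integral of $(G^{(k)})^2$ is called the energy of $G$.

**T1.** For $t_0<\dots<t_j$ and $G\in C^j$, there is $\zeta\in[t_0,t_j]$ such that
$$
[t_0,\dots,t_j]G\equiv\sum_l\frac{(-1)^{j-l}G(t_l)}{\prod_{m\ne l}|t_l-t_m|}=\frac{G^{(j)}(\zeta)}{j!}.
$$
Suppose that $t_0<\dots<t_{j+1}$ carry alternating labels $y_l$ and that $y_lG(t_l)\ge-\beta$ for some $\beta\ge0$. Then $|G^{(j)}|\le j!\,\beta\Omega$ somewhere in $[t_0,t_{j+1}]$, where $\Omega$ is the sum of the absolute coefficients of $[t_0,\dots,t_j]$ and $[t_1,\dots,t_{j+1}]$.

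**T2.** Suppose that each of $G,\dots,G^{(k-1)}$ has a zero in an interval $I$ of length $h$, and that $|\zeta^{(j)}|\le Ch^{-j}$ for $j\le k$. Then $\int_I((\zeta G)^{(k)})^2\le C\int_I(G^{(k)})^2$.

**T3.** The product $u$ of $j$ independent uniform variables $U_l$ has density $\log^{j-1}(1/u)/(j-1)!$. Given $u$, the vector $(\log U_l/\log u)_l$ is uniform on the simplex.

**T4.** Suppose that finite convex random functions on $\mathbb R^d$ converge in finite-dimensional distribution to a finite convex function. Then they converge weakly in $C(\mathcal K)$ for every compact $\mathcal K$. If the limit has an almost surely unique minimizer, then minimizers exist with probability tending to one and converge to it in distribution.

**T5.** For $m$ independent observations and a uniformly bounded VC-subgraph class, the expected supremum of the absolute centered sum is at most $C\sqrt m$. The constant depends only on the bound and the VC index.

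**Remark 6.** In T1, one of the two divided differences is at least $-\beta\Omega$ and the other is at most $\beta\Omega$, so the second claim follows by continuity. T2 follows from the Leibniz rule and the bound $\|G^{(j)}\|_{L_2(I)}\le h\|G^{(j+1)}\|_{L_2(I)}$. T3 holds because the $-\log U_l$ are exponential. T4 is the usual convexity argument; see [4]. T5 follows from symmetrization together with corollary 2.2.8 and theorem 2.6.7 of [14].

*Proof of lemma 1.* The function $\sigma t^{k-1}\chi(t/h)$ with $h=\min_j|v_j|$ satisfies (5). Hence
$$
\Gamma(\sigma,\omega)\le C/\min_j|v_j|.\tag{8}
$$
Thus $\int\sqrt\Gamma\,d\Pi_z$ is bounded in $z$, and $\Lambda$ is finite.

The infimum defining $\Gamma$ is attained, by weak compactness on bounded intervals. Zero energy would force $G=\sigma t^{k-1}$, which violates the constraint at any positive point with label $-\sigma$. So $\Gamma>0$ almost surely when $f(z)>0$. Both $P_{z,1}$ and $P_{z,-1}$ are equivalent to the law of $X$ given $Z=z$. The support of $D$ is therefore symmetric, and it spans $\mathbb R^d$ by A2.

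Taking $r=0$ for $s\le1$ and $r=4\log s$ for $s>1$ shows that $\Psi$ is finite. Put $h(r)=|\ell'((\xi+r)/2)|^{1/2}$. The minimizing $r$ in $\phi$ satisfies $s=\sqrt{2r}/h(r)$, which is an increasing bijection of $(0,\infty)$. Moreover, $\phi$ is convex in $\xi$ with derivative $-h(r)^2$. Differentiating under the integral and integrating by parts,
$$
-\Psi'(\xi)=\int_0^\infty h^2\,d\big(\sqrt{2r}/h\big)=2\int_0^\infty h\,d\sqrt{2r}.
$$
The substitution $r=2v^2$ gives (6).

Since $\psi$ is positive and strictly decreasing, $\Psi$ is strictly convex and tends to infinity at $-\infty$. For every $e\ne0$ we have $\Lambda(e^TD<0)>0$. Hence $M$ is strictly convex and tends to infinity along every ray. $\Box$

*Proof of theorem 1.* Fix $\theta$ and $A\ge\sup|a_\theta|$, and put
$$
m(z)=\min_cE\big[\ell(Y\{a_\theta(X)+c\})\mid Z=z\big]\le\ell(-A),\qquad M_0(\theta)=E\,m(Z).
$$
The $\pi_y(z)$ are bounded below by some $\underline\pi>0$. Choose $c_0$ with $\underline\pi\,\ell(A-c_0)>\ell(-A)$. Every $|c|>c_0$ has expected loss above $\ell(-A)$, so the minimizer $\eta_\theta(z)$ lies in $[-c_0,c_0]$. For the same reason, $m$ is unchanged if $\ell$ is replaced by the bounded Lipschitz function $\bar\ell=\min\{\ell,\ell(-A-c_0)\}$. By the information inequality and A2, $\theta_0$ is the unique minimizer of $M_0$.

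Insert a fixed smooth approximation of $\eta_\theta$ into (1). Since $\lambda_n\to0$, the law of large numbers gives $Q_n(\theta)/n\le M_0(\theta)+o_P(1)$.

For the lower bound, we may restrict (4) to functions with energy at most $n\ell(-A)/\epsilon^2$. Divide $[0,n]$ into $\lceil n/R\rceil$ equal intervals $I$, containing $n_I$ observations each. On $I$, the function $g$ is within $R^{k-1/2}\|g^{(k)}\|_{L_2(I)}$ of a polynomial $p_I$ of degree less than $k$. Replacing $g$ by these polynomials changes the total $\bar\ell$-loss by at most
$$
C_R\Big(\sum_In_I^2\Big)^{1/2}\sqrt n/\epsilon=o_P(n),
$$
because $E\sum_In_I^2=O(n)$.

For each $y$, the functions $(a,t)\mapsto\bar\ell(y\{a+p(t)\})$ with $\deg p<k$ form a bounded VC-subgraph class [14, lemmas 2.6.15 and 2.6.18]. Apply T5 in each interval, conditionally on the $Z_i$. The total $\bar\ell$-loss of every piecewise polynomial is then at least $\sum_im(Z_i)$, up to a uniform error with mean at most $C\sqrt{n\lceil n/R\rceil}$. Letting $n\to\infty$ and then $R\to\infty$ gives $Q_n(\theta)/n\to M_0(\theta)$ in probability.

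The function $Q_n$ is convex, being a partial infimum of a jointly convex function. Both conclusions now follow from T4 and A3. $\Box$

*Proof of theorem 2.* We first fit the ordinary observations at small cost. We then show that almost all remaining observations lie in isolated clusters, and bracket the cost of a cluster between problems with free and with clamped boundary values.

So that the argument also serves for theorem 4, we study (4) with a loss $\ell_n$ and linear predictors $a_i\in[-A,A]$ of one of two kinds.

- In the *soft case*, $\ell_n=\ell$ and $a_i=a_\theta(X_i)$.
- In the *hard case*, $\ell_n(x)=\ell(\mu_nx)/\ell(\mu_n)$ with $\mu_n\to\infty$, and $a_i=\theta^TW_i+O_i/\mu_n$. In this case $\phi(\xi,s)$ stands for $(2-\xi)_+^2/s^2$.

Both links satisfy $\ell(y+h)\le Ce^{-h}\ell(y)$ for $y\ge1$ and $h\ge0$. Hence in both cases $\ell_n(x)\le Ce^{-x}$ for $x\ge2$. In the hard case, $\ell_n(x)\to\infty$ for $x<1$ and $\ell_n(x)\to0$ for $x>1$.

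Let $\varrho_{il}$ be the minimum of $1$ and the distance from $t_i$ to its $l$-th nearest neighbour. Put
$$
B_i=\prod_{l<k}\varrho_{il},\qquad T_i=\varrho_{ik}^{-1/2}B_i^{-1}.
$$
For $j\le k$, the law of $(\varrho_{i1},\dots,\varrho_{ij})$ restricted to $(0,1)^j$ has density at most $(2\|f\|_\infty)^j$. Split according to the number of distances below one, apply T3, and integrate $\varrho_{ik}^{-1/2}$. For $x\ge1$ and $0<h\le1$, this gives
$$
P(B_i<1/x)\le\frac{C\log^{k-2}(ex)}x,\qquad
P(T_i>x,\ \varrho_{ik}\le h)\le\frac{C\sqrt h\,\log^{k-2}(ex)}x.\tag{9}
$$
Given $\delta\in(0,1]$, call observation $i$ *light* if $\epsilon T_i\le\delta$ and *heavy* otherwise.

**Lemma 2.1.** *There is a function $g_0$ with $Y_ig_0(t_i)\ge0$ for all $i$ such that*
$$
L_n\equiv\sum_{i\ \mathrm{light}}\ell_n\big(Y_ig_0(t_i)-A\big)+\epsilon^2\int(g_0^{(k)})^2
$$
*satisfies $EL_n\le C\delta^{1/2}N_n$.*

*Proof.* We use local interpolation in the spirit of [5]. Define
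$$
\beta_i(t)=\chi\Big(\frac{t-t_i}{\varrho_{ik}}\Big)\prod_{j:\,0<|t_j-t_i|<\varrho_{ik}}\frac{t-t_j}{t_i-t_j}.
$$
This function is one at $t_i$ and zero at all other design points. The product has at most $k-1$ factors, and almost surely exactly $k-1$ if $\varrho_{ik}<1$. By scaling, the energy of $\beta_i$ is at most $CT_i^2$.

No point lies in more than $2k$ of the supports. Otherwise $k+1$ of the centers would lie on one side of it, and the farthest of them would have $k$ neighbours closer than its own $\varrho_{ik}$. Hence $\sum c_i\beta_i$ has energy at most $C\sum c_i^2T_i^2$.

Take
$$
g_0=\sum_{i\ \mathrm{light}}Y_i\{A+2-2\log(\epsilon T_i)\}\beta_i.
$$
Then $L_n\le C\sum_{\mathrm{light}}(\epsilon T_i)^{3/2}$. Integrating (9) with $h=1$ proves the claim. $\Box$

For $\delta=1$, the expected number of heavy observations is $O(N_n)$ by (9), and under $g_0$ each costs at most $\ell(-A)$. The same $g_0$ serves for all $\theta\in\mathcal K$. This proves part (i).

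From now on, fix $\delta<1/2$ and $R\ge1$, and put $\tau=1/\log(1/\epsilon)$. A *cluster* is an ordered $k$-tuple of observations at positions $t+u_0,\dots,t+u_{k-1}$, with $0=u_0<u_1$, such that

- (a) $|u_l|\le\tau|u_{l+1}|$ for $1\le l\le k-2$, and $|u_{k-1}|\le\tau$;
- (b) $s\equiv\epsilon^{-1}\prod_{l\ge1}|u_l|$ belongs to $[\delta,\delta^{-3}]$;
- (c) no other observation is within $\delta^4$ of $t$.

For large $n$, distinct clusters are disjoint, by (a) and (c). The *window* of a cluster is $[t-R,t+R]$. Its *environment* $\omega$ consists of the other labelled points in the window, shifted by $-t$. A cluster is *separated* if its window lies in $[0,n]$ and meets no other window.

A cluster is *alternating* if its labels alternate from left to right. The points $u_0$ and $u_1$ are adjacent, so in an alternating cluster they are a case $x$ and a control $x'$ in some order. Its *mark* is $(s,\sigma,x,x',\omega)$, where $\sigma$ is the rightmost label.

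Define a measure on marks, with counting measure in $\sigma$, by
$$
\mathfrak m=ds\otimes\int_0^1m_\sigma(z)\,P_{z,1}(dx)P_{z,-1}(dx')\Pi_z(d\omega)\,dz.
$$
Its image under $(s,\sigma,x,x',\omega)\mapsto(s/\sqrt\Gamma,x,x')$ is $ds\otimes\Lambda$. Let $\mathfrak m_\delta$ be the finite measure obtained by restricting $\mathfrak m$ to marks satisfying (b) and (c).

**Lemma 2.2.** *Let $h_1,\dots,h_j$ be bounded measurable functions of the mark that depend on $\omega$ only through its restriction to $[-R,R]$. Summing over distinct alternating clusters,*
$$
N_n^{-j}\,E\sum_{c_1,\dots,c_j}\ \prod_{l=1}^jh_l(c_l)\to\prod_{l=1}^j\int h_l\,d\mathfrak m_\delta.
$$
*The expected number of clusters is $O(N_n)$, and the expected number that are not separated is $o(N_n)$.*

*Proof.* Consider the vectors $u$ with $0<u_1<|u_2|<\dots<|u_{k-1}|<1$ and $\prod_{l\ge1}|u_l|\in\epsilon\,ds$. By T3, their volume is
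$$
\frac{2^{k-2}}{(k-1)!\,(k-2)!}\,\epsilon\log^{k-2}\Big(\frac1{\epsilon s}\Big)\,ds.
$$
Since $\log\tau/\log\epsilon\to0$, the second part of T3 shows that the fraction violating (a) tends to zero, uniformly over (b).

There are $n^{jk}(1+o(1))$ ways to choose the observations. Write their $Z$-values as $z_l+u/n$, which contributes a Jacobian $n^{-j(k-1)}$. The density of $(Y,X,Z)$ is bounded and continuous in $z$, so in the limit it may be evaluated at $z_l$. The alternating labels then give the powers of $\pi_{\pm\sigma}$ in $m_\sigma$.

For distinct interior points $z_1,\dots,z_j$, the windows are eventually disjoint. The remaining observations in them converge in total variation to independent Poisson configurations, and their law does not depend on $u$. Dominated convergence proves the first assertion.

The same count without labels gives $O(N_n)$ clusters. It gives $O(N_n/n)$ clusters near the boundary and $O(N_n^2/n)$ pairs with intersecting windows. Both are $o(N_n)$. $\Box$

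**Lemma 2.3.** *The number $H_n$ of heavy observations outside separated clusters satisfies $\limsup EH_n/N_n\le C\delta$.*

*Proof.* By (9), the expected number of heavy observations with $\varrho_{ik}\le2\delta^4$ or $B_i<2\delta\epsilon$ is at most $(C\delta+o(1))N_n$. The other heavy observations satisfy
$$
2\delta\le B_i/\epsilon\le\delta^{-3}/\sqrt2.
$$
By T3 and the density bound preceding (9), the expected number of these whose first $k-1$ distances violate (a), with $\tau/2$ in place of $\tau$, is $o(N_n)$. This includes those with fewer than $k-1$ distances below one, which lose a logarithmic factor if $k\ge3$ and do not occur if $k=2$.

For any observation that remains, take it together with its $k-1$ nearest neighbours. Place the origin at the left member of the closest pair. This changes the relevant distances by factors $1+O(\tau)$, and the distance to any other observation by at most $\tau$. So (a)–(c) hold for large $n$. Lemma 2.2 accounts for the clusters that are not separated. $\Box$

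Define $\Gamma_R^-$ in the same way as $\Gamma$, but with the energy and the constraints restricted to $[-R,R]$. Define $\Gamma_R^+$ by requiring $G$ to be supported in $[-R,R]$. Both depend only on the environment. Under (c), the function used for (8) gives $\Gamma_R^-\le\Gamma\le\Gamma_R^+\le C\delta^{-4}$.

**Lemma 2.4.** *As $R\to\infty$, both $\Gamma_R^-$ and $\Gamma_R^+$ tend to $\Gamma$, $\mathfrak m$-almost everywhere.*

*Proof.* Minimizers for $\Gamma_R^-$ have bounded energy and fixed derivatives at zero. A subsequence converges weakly on every bounded interval to a function satisfying (5). Lower semicontinuity gives $\Gamma\le\lim\Gamma_R^-$.

Now let $G$ attain $\Gamma$. Almost surely there are unit intervals $I_-$ and $I_+$, arbitrarily far to the left and right, each containing $k+1$ points with alternating labels. By T1 with $\beta=0$, each of $G,\dots,G^{(k-1)}$ has a zero in each interval. Multiply $G$ by a smooth nonnegative cutoff that is one between the intervals and zero beyond them. This preserves (5). By T2, it increases the energy by at most $C\int_{I_-\cup I_+}(G^{(k)})^2$, which tends to zero. $\Box$

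We attach two costs to a cluster.

- The lower cost $q^-$ is the infimum over $g$ of the losses of all observations in the window plus $\epsilon^2$ times the energy in the window.
- The upper cost $q^+$ is the infimum of the losses of the $k$ cluster points plus $\epsilon^2$ times the energy. Here $g$ must be supported in the window and satisfy $y_jg(v_j)\ge0$ on the environment.

For an alternating cluster, let $\xi=y_0a_0+y_1a_1$, where $y_l$ and $a_l$ belong to the point $u_l$, and put $\phi^\pm=\phi(\xi,s/\sqrt{\Gamma_R^\pm})$. For other clusters put $\phi^\pm=0$.

**Lemma 2.5.** *For fixed $\delta$ and large $n$, the quantities $q^+$ and $\phi^\pm$ are uniformly bounded. For each fixed environment,*
$$
q^-\ge\phi^--o(1),\qquad q^+\le\phi^++o(1),
$$
*uniformly over the positions and labels of the cluster and over $a_i\in[-A,A]$.*

*Proof.* Put $t=0$. It suffices to consider sequences along which the labels and the order of the $u_l$ are fixed and $s,a_0,\dots,a_{k-1}$ converge. Define
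$$
\alpha_l=\frac{\epsilon}{\prod_{m\ne l}|u_l-u_m|},\qquad e_l=y_l\,\mathrm{sign}\prod_{m\ne l}(u_l-u_m).
$$
The cluster alternates exactly when all $e_l$ agree, and their common value is then $\sigma$. By (a) and (b),
$$
\alpha_0=1/s,\qquad\alpha_1=1/s+O(\tau),\qquad\alpha_l=O(\tau)\quad(l\ge2).\tag{10}
$$
Indeed, $\alpha_l/\alpha_0=(1+O(\tau))\prod_{m=1}^l|u_m/u_l|$ for $l\ge1$.

*Upper bound.* For numbers $b_l$, the polynomial
$$
p(t)=\sum_le_l\alpha_lb_l\prod_{m\ne l}(t-u_m)
$$
satisfies $p(u_l)=\epsilon y_lb_l$. The choice $b_l=A+2$ and $g=\epsilon^{-1}\chi(t/\delta^4)p$ shows that $q^+$ is bounded. The bound on $\phi^\pm$ follows from $s\ge\delta$ and $\Gamma_R^\pm\le C\delta^{-4}$.

Suppose that the cluster does not alternate. Choose $c_l\in[1,k]$ with $\sum e_lc_l=0$, and take $b_l=Kc_l/\alpha_l$. Then $b_l\ge K\delta/2$, and all coefficients of $p$ tend to zero. With $g$ of the same form, the penalty tends to zero. The losses are arbitrarily small for large $K$, so $q^+\to0$.

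Suppose that the cluster alternates, and let $G$ be admissible for $\Gamma_R^+$. We may assume that $G=\sigma t^{k-1}$ near zero. To see this, subtract $\chi(t/h)(G-\sigma t^{k-1})$, whose energy tends to zero with $h$ by T2.

Fix $r>0$, with $r>2-\lim\xi$ in the hard case. Take $b_l=(\xi+r)/2-y_la_l$ for $l=0,1$, so that $b_0+b_1=r$, and take $b_l=K$ for $l\ge2$. By (10), the coefficients of $p-\sigma(r/s)t^{k-1}$ tend to zero. Put
$$
g=\epsilon^{-1}\Big[\frac rs\,G+\chi(t/\delta^4)\Big(p-\sigma\frac rs\,t^{k-1}\Big)\Big].
$$
For large $n$, this function equals $y_lb_l$ at $u_l$ and has the required signs on the environment. Hence
$$
q^+\le2\ell_n\Big(\frac{\xi+r}2\Big)+(k-2)\ell_n(K-A)+\frac{r^2}{s^2}\int(G^{(k)})^2+o(1).
$$
Let $n\to\infty$, then $K\to\infty$, and optimize over $G$ and $r$.

*Lower bound.* We may assume that the cluster alternates and that $\Gamma_R^->0$. Take functions $g$ whose cost is bounded and within $o(1)$ of $q^-$. Put $G=\epsilon g$ and $b_l=y_lg(u_l)$. Bounded losses imply
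$$
b_l\ge-C,\qquad y_jG(v_j)\ge-C\epsilon.
$$
Pass to a subsequence along which $b_0+b_1\to r\in(-\infty,\infty]$. By convexity, the losses at $u_0$ and $u_1$ add up to at least $2\ell_n((\xi+b_0+b_1)/2)$. We claim that, if $r>0$,
$$
\liminf\int_{-R}^R(G^{(k)})^2\ge\Gamma_R^-\,r^2/s^2,\tag{11}
$$
where $s$ now denotes its limit.

Let $\gamma$ be $\sigma$ times the divided difference of $G$ at the $k$ cluster points. By (10) and $b_l\ge-C$,
$$
\gamma=\sum_l\alpha_lb_l,\qquad\liminf\gamma\ge r/s>0.
$$
By T1, $(G/\gamma)^{(k-1)}$ equals $\sigma(k-1)!$ somewhere in $[-\tau,\tau]$.

For $j\le k-2$, apply the second part of T1 to $j+2$ consecutive cluster points, with $\beta=C\epsilon$. Each coefficient of a divided difference of order $j$ is at most $\epsilon^{-1}(2\tau)^{k-1-j}\max_l\alpha_l$ in absolute value. Hence $|G^{(j)}|=O(\tau)$ somewhere in $[-\tau,\tau]$.

The functions $G/\gamma$ also have bounded energy, so they are bounded in the Sobolev norm on $[-R,R]$. A subsequence converges weakly, and also in $C^{k-1}$. Its limit satisfies (5) on $[-R,R]$, and lower semicontinuity proves (11). In particular, $r<\infty$.

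In the soft case the limiting cost is therefore at least $2\ell((\xi+r)/2)+\Gamma_R^-r_+^2/s^2$, which is at least the limit of $\phi^-$. In the hard case, bounded losses force $\xi+r\ge2$, and (11) gives the same conclusion. $\Box$

We can now finish the proof of theorem 2. The windows of separated clusters are disjoint, so $Q_n(\theta)\ge\sum_{\mathrm{sep}}q^-$.

For an upper bound, add to $g_0$ a near minimizer for $q^+$ from every separated cluster. The sign constraints ensure that $g_0$ does not increase the loss at a cluster point, and that the added functions do not increase it at any other point. Applying $(a+b)^2\le(1+\delta^{1/4})a^2+2\delta^{-1/4}b^2$ to the $k$-th derivative gives
$$
Q_n(\theta)\le(1+\delta^{1/4})\sum_{\mathrm{sep}}q^++2\delta^{-1/4}L_n+\ell_n(-A)H_n.
$$

Given the $k$ observations of a potential cluster, the density of an environment with exactly $j$ ordered labelled points is at most $\|f\|_\infty^j$. The environment laws are thus dominated by a single finite measure. By dominated convergence and lemma 2.2, the errors in lemma 2.5 have expected sum $o(N_n)$. With $S_n^\pm=\sum\phi^\pm$, summed over all clusters, we obtain
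$$
S_n^--o_P(N_n)\le Q_n(\theta)\le(1+\delta^{1/4})S_n^++2\delta^{-1/4}L_n+\ell_n(-A)H_n+o_P(N_n).\tag{12}
$$
By lemma 2.1, the term containing $L_n$ has mean at most $C\delta^{1/4}N_n$.

For part (ii), lemma 2.2 with $j=1,2$ and Chebyshev's inequality give
$$
S_n^\pm/N_n\to\int\phi\big(\xi_\theta,s/\sqrt{\Gamma_R^\pm}\big)\,d\mathfrak m_\delta\quad\text{in probability}.
$$
Let $R\to\infty$, using lemma 2.4, and then $\delta\to0$. Both integrals tend to $\int\phi(\xi_\theta,s/\sqrt\Gamma)\,d\mathfrak m=M(\theta)$. Lemma 2.3 and (12) now give $Q_n(\theta)/N_n\to M(\theta)$, and T4 makes the convergence uniform.

For part (iii), lemma 2.2 shows that all joint moments of the $S_n^\pm$, at finitely many values of $\theta$, converge to those of the corresponding sums over a Poisson process with intensity $\nu\mathfrak m_\delta$. These sums are compound Poisson with bounded jumps, so their law is determined by their moments. Realize them all on one process with intensity $\nu\mathfrak m$. As $R\to\infty$ and then $\delta\to0$, they converge almost surely to $\sum\phi(\xi_\theta,s/\sqrt\Gamma)$, which has the law of $Q^\nu$. Finally, $\limsup P(H_n>0)\le C\nu\delta$. Thus (12) gives finite-dimensional convergence, and T4 completes the proof. $\Box$

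*Proof of theorem 3.* In (i), convergence of $\hat\theta_{\lambda_n}$ follows from theorem 2(ii), lemma 1 and T4. Uniform convergence also gives
$$
-N_n^{-1}\log\int_B\rho e^{-Q_n}\to\inf_BM,
$$
because $M$ is continuous and every nonempty relatively open subset of $\Theta$ has positive prior mass. Subtract the same relation for $B=\Theta$.

Part (ii) follows from theorem 2(iii) by continuous mapping. For (iii), $Q_n\ge0$ implies that the posterior density is at least $\rho\exp(-\sup_\Theta Q_n)$. The total variation distance is therefore at most $\sup_\Theta Q_n$, and theorem 2(i) applies. $\Box$

*Proof of theorem 4.* Put $\epsilon^*=n^k\lambda_n^*$, so that $\epsilon^2\mu_n^2=\ell(\mu_n)\epsilon^{*2}$. Replacing $g$ by $\mu_ng$ in (4) shows that $b\mapsto Q_n(\mu_nb)/\ell(\mu_n)$ is the hard case of the preceding problem, with $\epsilon^*$ in place of $\epsilon$. Its effective sample size tends to one.

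The offsets $O_i/\mu_n$ change $S_n^\pm$ by $o_P(1)$. The proof of theorem 2(iii) used (12) only on the event $H_n=0$, so it needs no bound on $\ell_n(-A)$. It therefore gives weak convergence to the series in (7). That series is finite because $\Lambda$ is finite and $\int_1^\infty s^{-2}ds<\infty$.

Almost surely, the $D_j$ are dense in the support of $D$, which is symmetric and spans $\mathbb R^d$. Hence for each $e\ne0$ some $e^TD_j$ is negative, so the series tends to infinity along every ray. Also, for each $b$ and each $e\ne0$, some $j$ satisfies $b^TD_j<2$ and $e^TD_j\ne0$. The series is therefore strictly convex, and T4 applies. $\Box$

*Proof of corollary 1.* Differentiating under the integral shows that $-\psi'(\xi)/\psi(\xi)$ is a weighted average of $F(\xi/2+v^2)/4$ over $v>0$. It thus lies strictly between $F(\xi/2)/4$ and $1/4$. Adding these bounds at $\xi$ and $-\xi$ gives $1/4<\kappa'<1/2$. The function $\kappa$ is odd by definition.

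For every $z$,
$$
\frac{F(\theta_0w+\eta_0(z))\,F(-\theta_0w'-\eta_0(z))}{F(\theta_0w'+\eta_0(z))\,F(-\theta_0w-\eta_0(z))}=e^{\theta_0D}.
$$
Exchanging the case and the control therefore multiplies $\Lambda$ by $e^{-\theta_0D}$. Consequently,
$$
M'(\theta)=-\int D\,\psi(\theta D)\,d\Lambda=\int_{D>0}D\,\psi(\theta D)\big\{e^{\kappa(\theta D)-\theta_0D}-1\big\}\,d\Lambda.\tag{13}
$$
If $\theta_0=0$, this vanishes at zero. If $\theta_0>0$ and $D>0$, then
$$
\kappa(2\theta_0D)<\theta_0D<\kappa(4\theta_0D),
$$
so $M'(2\theta_0)<0<M'(4\theta_0)$. The case $\theta_0<0$ is symmetric.

For $\theta_0\ne0$, the minimizer of $M$ over $\Theta$ differs from the interior point $\theta_0$. By theorem 3(i), every fixed posterior quantile converges to that minimizer, so the coverage tends to zero.

Finally, $D$ is bounded, so for fixed $c$ we have $\kappa(c\theta_0D)/(\theta_0D)\to c\kappa'(0)$ uniformly as $\theta_0\to0$. Applying the same sign argument with $c$ on either side of $1/\kappa'(0)$ proves the last assertion. $\Box$

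*Proof of corollary 2.* Only $D=1$ contributes to the last integral in (13), so $\kappa(\theta^*)=\theta_0$. As $\xi\to\infty$, we have $\log\psi(\xi)=-\xi/4+O(1)$ and $\log\psi(-\xi)=O(\log\xi)$. Hence $\kappa(\xi)/\xi\to1/4$, which proves (i).

For (ii), put $A_\pm=\sum_{j:D_j=\pm1}s_j^{-2}$. Up to a term free of $b$, the criterion in (7) is $A_+(2-b)_+^2+A_-(2+b)_+^2$. Its minimizer is
$$
2\,\frac{A_+-A_-}{A_++A_-}.
$$
The variables $A_\pm$ are independent, with Laplace transforms $t\mapsto\exp(-\Lambda_\pm\sqrt{\pi t})$, where $\Lambda_\pm=\Lambda(D=\pm1)$. They therefore have the laws of $\pi\Lambda_\pm^2/(2\mathsf N_\pm^2)$ for independent standard normal variables $\mathsf N_\pm$. Since $\Lambda_+/\Lambda_-=e^{\theta_0}$, the ratio $A_-/A_+$ has the law of $e^{-2\theta_0}\mathsf C^2$. Together with $\mu_n\sim2\log(\lambda_n^*/\lambda_n)$, this gives the stated limit. The limit has the wrong sign with probability $P(|\mathsf C|>e^{|\theta_0|})=(2/\pi)\arctan e^{-|\theta_0|}$. $\Box$
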